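# Memory versus Trajectory Error in Streaming Loop-Closure Selection for Linear Graph-SLAM

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A robot that keeps its odometry but has room for only $M$ loop-closures must decide online which ones to retain. Existing guarantees concern a log-determinant surrogate. We study the trajectory error itself, in the linear Gaussian (Laplacian) model, with a back-end that uses every retained closure. For equal measurement variances and $M\ge k\ge10$, we determine the optimal one-pass competitive ratio against the best $k$ closures in hindsight. It is $\Theta(1+k^2/M)$ for mean squared and worst-pose error, and $\Theta(1+k^3/M)$ for algebraic connectivity. Hence, with $M=k$ slots, no policy has a better worst-case order than discarding every closure. One deterministic polynomial-time policy attains all these ratios at once, under arbitrary arrival order and without knowing $k$ or the mission length. For arbitrary closure variances it needs at most a factor $O(\log M)$ more memory. The lower bounds also hold for policies that fuse or quantize the closures into $M$ linear statistics and $M$ bits.**

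## I. Introduction

Graph-based simultaneous localization and mapping (SLAM) estimates a trajectory from odometry, whose error accumulates, and from loop-closures, which correct it. A long mission produces more closures than a small platform can hold. Offline methods choose among them by optimizing a spectral function of the pose-graph Laplacian, such as its log-determinant [2] or its algebraic connectivity [3].

Vafaee and Khan [1] posed the streaming version of this problem. They gave a one-pass policy with $k$ slots and a $1/4$ guarantee for a shifted log-determinant objective, and they noted that the guarantee does not certify trajectory error. This leaves open the question behind the surrogate: *how much memory does a robot need to localize as accurately as it could with the best $k$ closures in hindsight?*

In the linear model with comparable variances, we show that the answer has order $k^2$. For algebraic connectivity it has order $k^3$. Both answers follow from one law. If the odometry has accumulated total variance $N$, then the worst-case price of streaming with $M$ slots is an additional variance of order $kN/M$ at a pose.

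The closest policy in the SLAM literature is the information gate of Ila, Porta, and Andrade-Cetto [4], which admits a closure only if its information gain is large. For equal variances, our acceptance test is equivalent to theirs. Other methods compress the graph by marginalization [5], [6]. We know of no competitive bound on trajectory error for any of these methods.

Algorithms that add few edges to improve algebraic connectivity [7] or effective resistances [8], [9] are offline. Online and streaming spectral sparsifiers [10], [11] preserve the whole spectrum, but they reweight measurements and their size grows at least linearly with the number of poses. Streaming connectivity augmentation [12] concerns cuts rather than estimation error.

Our proofs borrow several ideas. Counting accepted edges by a determinant is standard in online row sampling [10]. Running geometrically spaced thresholds of geometrically decreasing size follows SieveStreaming++ [13]. Letting a late chain of edges decide which early edge mattered is a familiar lower-bound device, used for example in [12]. The $1/M$ dependence reflects the distortion-rate function of Brownian motion [14].

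**Contributions:**

- We give a one-pass policy whose variance, for every pair of poses, exceeds that of any $k$ closures by $O(\Lambda kN/M)$. Here $\Lambda=O(1)$ if the closure variances lie within a constant factor of each other, and $\Lambda=O(\log M)$ always (Theorem 1).
- We prove that a loss of $\Omega(kN/M)$ is unavoidable, even with randomization, linear fusion and quantization (Theorem 2).
- For equal variances, we obtain the optimal competitive ratio, up to absolute constants, for worst-pose error, for algebraic connectivity, and for every Schatten criterion from A- to E-optimality (Theorem 3).

To see where $k^2$ comes from, picture a robot that drives along a corridor and back, collecting many similar closures between the two passes. A third pass then supplies links to about $k$ unpredictable spots. In hindsight, these links and the right earlier closures form an unbroken chain, and every pose is within about $N/k$ of that chain. A streaming policy could keep earlier closures only at spacing $N/M$. It pays this amount at every link, for a total of $kN/M$.

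## II. Preliminaries and Problem Definition

### A. Notation

Finite sets are sans-serif, and vectors and matrices are bold. For $1\le p\le\infty$, $\|\cdot\|_p$ is the Schatten norm of a matrix, and $\|\cdot\|$ is the Euclidean norm of a vector. Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are in increasing order.

### B. Pose Graphs as Electrical Networks

The poses are $x_0=0,x_1,\dots,x_n\in\mathbb R$. An edge $e=\{a,b\}$ carries a measurement of $x_b-x_a$ with independent Gaussian noise of variance $r_e>0$. The odometry edges $\{v-1,v\}$ are always kept. Their total variance $N$ is the *drift*. Both $n$ and $N$ grow during the mission. This is the Laplacian model underlying [1]–[3], and Remark 2 treats vector-valued poses.

For a set $\mathsf S$ of closures, let $\mathcal G(\mathsf S)$ be the odometry chain together with $\mathsf S$, with edge weights $1/r_e$. Let $\widetilde{\mathbf L}(\mathsf S)$ be its Laplacian, and let $\mathbf L(\mathsf S)$ be the Laplacian with pose $0$ removed. The least-squares estimate has covariance $\mathbf\Sigma(\mathsf S)=\mathbf L(\mathsf S)^{-1}$. The variance of its estimate of $x_u-x_v$ is the effective resistance $R_{\mathsf S}(u,v)$, where edge $e$ has resistance $r_e$. We write $R_{\mathsf S}(e)$ when $u,v$ are the endpoints of $e$.

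We use the following standard facts [15].

- Effective resistance is a metric, and it does not increase when edges are added. Subdividing an edge or appending pendant vertices leaves it unchanged.
- The unit current from $u$ to $v$ has energy $R_{\mathsf S}(u,v)$ and is at most $1$ in absolute value on each edge. Its potential lies between its values at $u$ and $v$.
- Adding $e$ multiplies the determinant of the reduced Laplacian by $1+R_{\mathsf S}(e)/r_e$.

### C. Measures of Trajectory Error

We consider
$$
J_{\max}(\mathsf S)=\max_v\mathbf\Sigma(\mathsf S)(v,v),\qquad
J_p(\mathsf S)=\|\mathbf\Sigma(\mathsf S)\|_p,\qquad
J_{\rm ac}(\mathsf S)=\frac1{\lambda_2(\widetilde{\mathbf L}(\mathsf S))}.
$$
Thus $J_{\max}$ is the worst-pose variance, $J_1/n$ is the mean squared error (A-optimality), $J_\infty$ is E-optimality, and $J_{\rm ac}$ is the reciprocal of the algebraic connectivity.

Pad $\mathbf\Sigma$ with a zero row and column for pose $0$. Then $J_{\rm ac}$ is the maximum of $\mathbf a^\top\mathbf\Sigma\mathbf a$ over unit vectors $\mathbf a$ whose entries sum to zero. In particular, $J_{\rm ac}\le J_\infty\le J_p$.

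### D. Problem Statement

A *selection policy* reads the closures once and holds at most $M$ of them. It may evict a closure but cannot recover one. Its decisions may be randomized, and they depend on endpoints and variances rather than on measured values. The back-end uses the retained set $\mathsf S$. For $M=k$, this is the strict regime of [1].

**Formal Problem Statement.** For each criterion $J$, determine
$$
\rho_J(k,M)=\inf_{\text{policies}}\ \sup_{\text{streams}}\ \frac{\mathbb E\,J(\mathsf S)}{\min_{|\mathsf O|\le k}J(\mathsf O)}.
$$
The supremum is over streams with $n\ge2k$ and all variances equal to $1$, and $\mathsf O$ ranges over sets of closures in the stream.

Our lower bound covers a larger class of policies. A *summary policy* has free read access to the odometry measurements, to its random seed, and to the endpoints and variances of all closures seen so far. It remembers the measured values of past closures only through two objects:

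1. a *label*, consisting of $M$ bits and the identities of at most $M$ past closures, which may depend on the measured values in any way;
2. $M$ real linear combinations of past closure measurements, whose coefficients are determined by the label and the freely accessible data.

It outputs an arbitrary estimate $\hat{\mathbf x}$. This class includes selection, linear fusion or marginalization into $M$ scalar factors, and arbitrary $M$-bit codes. Its error matrix is $\mathbf\Gamma=\mathbb E(\hat{\mathbf x}-\mathbf x)(\hat{\mathbf x}-\mathbf x)^\top$. For a selection policy with the least-squares back-end, $\mathbf\Gamma=\mathbb E\,\mathbf\Sigma(\mathsf S)$.

## III. A One-Pass Variance-Gating Algorithm

### A. Gates at Geometric Thresholds

Adding a closure $e$ to $\mathsf S$ lowers the variance of the relative pose that $e$ measures by
$$
\gamma_{\mathsf S}(e)=\frac{R_{\mathsf S}(e)^2}{R_{\mathsf S}(e)+r_e}.\tag{1}
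$$
A *gate with threshold $\delta$* starts from the empty set, accepts $e$ exactly when $\gamma_{\mathsf S}(e)>\delta$, and never evicts.

The right threshold depends on the final drift, which is unknown. Algorithm 1 therefore runs a gate at each power of two and deletes the finest gate when memory runs out. A gate with $\delta\ge N$ is empty, because $\gamma_{\mathsf S}(e)<N$, so it needs no storage.

**Algorithm 1** Variance Gating (one-pass, $M$-memory)

```
Require: stream of closures; memory M.
j ← −∞;  S_i ← ∅ for every integer i (implicitly).
for each arriving closure e do
    N ← current drift;  j ← max{ j, ⌈log2(N/M)⌉ }.
    Delete S_i for all i < j.
    for each i ≥ j with 2^i < N do
        if γ_{S_i}(e) > 2^i then S_i ← S_i ∪ {e}.
    end for
    while Σ_{i ≥ j} |S_i| > M do
        Delete S_j;  j ← j + 1.
    end while
    Report S ← S_j.
end for
```

Series reduction of the odometry leaves a graph of size $O(|\mathsf S_i|+1)$ for gate $i$. Conjugate gradients therefore evaluate all the tests for one arrival in $O(M^2)$ exact arithmetic operations and $O(M)$ workspace.

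Let $\varrho$ be the ratio of the largest to the smallest closure variance seen so far, and set
$$
\Lambda=\min\{2+\log_4\varrho,\ 1+\log_2M\}.
$$

**Theorem 1 (Accuracy guarantee).** *For arbitrary positive variances and arbitrary arrival order, Algorithm 1 retains at most $M$ closures. At every time, for every set $\mathsf O$ of closures seen so far and all poses $u,v$,*
$$
R_{\mathsf S}(u,v)\ \le\ R_{\mathsf S\cup\mathsf O}(u,v)+800\,\Lambda\,\frac{|\mathsf O|\,N}{M}.\tag{2}
$$

The proof is in Appendices A and B. Since $R_{\mathsf S\cup\mathsf O}\le R_{\mathsf O}$, one retained set competes with every $\mathsf O$ on every pair of poses. The proof also gives a certificate that the robot can evaluate: the loss is at most $\frac94|\mathsf O|2^j$ for the current index $j$.

### B. Extensions

*Remark 1 (Short chains).* Suppose that all closure variances are at most $\delta=2^j$. Then every closure rejected by the reported gate has $R_{\mathsf S}(e)\le2\delta$. Inequality (4) below bounds the loss by $4\delta\sum_{e\in\mathsf O}|f_e|$, where $f$ is the unit current from $u$ to $v$ in $\mathcal G(\mathsf S\cup\mathsf O)$. The sum is the mean number of closures of $\mathsf O$ that this current crosses. The full factor $k$ is therefore paid only when accuracy relies on long chains of closures.

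*Remark 2 (Vector-valued poses).* Suppose that the information matrix is a sum of Laplacian generators tensored with blocks $\mathbf\Phi_e$, as in [1], and that $\mathbf\Phi/(\kappa r_e)\preceq\mathbf\Phi_e\preceq\mathbf\Phi/r_e$ for a fixed $\mathbf\Phi\succ\mathbf0$. The covariance then lies between $\mathbf\Sigma\otimes\mathbf\Phi^{-1}$ and $\kappa\,\mathbf\Sigma\otimes\mathbf\Phi^{-1}$, so (2) transfers up to a factor $\kappa$. For rigid-body poses, lever arms can make $\kappa$ grow with the map.

The formulation in [1] also allows a buffer of size $M$ from which only $k$ closures are activated. All our lower bounds apply to that variant. A buffer of size polynomial in $k$ still suffices for it, although we do not know the best exponent.

**Proposition 1 (At most $k$ active closures).** *Let $M\ge4k$, with arbitrary variances and arrival order. A deterministic one-pass policy keeps at most $M$ closures such that, for every $\mathsf O$ with $|\mathsf O|\le k$, some stored set $\mathsf S$ with $|\mathsf S|\le k$ satisfies*
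$$
R_{\mathsf S}(u,v)\le R_{\mathsf O}(u,v)+16\,k^{3/2}N/\sqrt M\qquad\text{for all }u,v.
$$

The proof is in Appendix E. For equal odometry variances and $n\ge 2k$, exhaustive search over the buffer then gives ratio $1+O(k^{5/2}/\sqrt M)$ for $J_{\max}$ and $J_1$, by (8) below.

## IV. Lower Bound and Optimal Ratios

The dependence on $k$, $N$ and $M$ in (2) cannot be improved.

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. For all $M\ge k\ge10$ and infinitely many $n\ge k^3$, there is a finite family of streams with unit variances, in which each closure arrives with its later endpoint, such that:*

*(i) Every stream in the family contains a set $\mathsf O$ of at most $k$ closures with*
$$
R_{\mathsf O}(0,n)\le k,\qquad J_{\max}(\mathsf O)\le 3n/k,\qquad J_p(\mathsf O)\le10\,n^2k^{1/p-2}\quad(1\le p\le\infty).
$$

*(ii) For every summary policy, some stream in the family and some true trajectory give $\mathbf\Gamma(n,n)\ge c_0kn/M$.*

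*(iii) There is a zero-sum unit vector $\mathbf a$ such that, for every summary policy, some stream in the family and some true trajectory give $\mathbf a^\top\mathbf\Gamma\mathbf a\ge c_0kn^2/(18M)$.*

The proof is in Appendix C. Here $N=n$. For $n\ge2M/c_0$, parts (i) and (ii) show a loss of at least $c_0kN/(2M)$ at the last pose, while Theorem 1 applies with $\Lambda\le2$. So on these scales, fusing or quantizing measurements improves the worst case over plain selection by at most a constant factor.

**Theorem 3 (Optimal competitive ratios).** *For $M\ge k\ge10$ and equal variances, the optimal ratios are as follows, with absolute implied constants.*

| Criterion | Optimal ratio $\rho_J(k,M)$ | Slots for a constant ratio |
|---|---|---|
| Worst-pose variance $J_{\max}$ | $1+\Theta(k^2/M)$ | $\Theta(k^2)$ |
| Mean squared error $J_1$ | $\Theta(1+k^2/M)$ | $\Theta(k^2)$ |
| $J_p$, $1\le p\le\infty$ | $\Theta(1+k^{3-1/p}/M)$ | $\Theta(k^{3-1/p})$ |
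| Algebraic connectivity $J_{\rm ac}$ | $\Theta(1+k^3/M)$ | $\Theta(k^3)$ |

*Algorithm 1 attains all the upper bounds simultaneously for all $k$. If the odometry variances are equal and the closure variances are arbitrary, its upper bounds hold with $M/\Lambda$ in place of $M$.*

The proof is in Appendix D.

At $M=k$, the optimal ratios have orders $k$, $k^{2-1/p}$ and $k^2$. Dead reckoning already achieves these orders, by (8) and the bounds $J_{\max}(\varnothing)=n$ and $J_{\rm ac}(\varnothing)\le J_p(\varnothing)\le n^2$. Consequently no $k$-slot policy, including that of [1], has a worst-case ratio for these criteria that is better in order than ignoring all closures. This does not conflict with [1], whose theorem concerns the surrogate. It shows that a guarantee of that kind cannot be converted into one for trajectory error.

## V. Conclusion and Future Directions

In the linear model with comparable variances, the worst-case price of one-pass loop-closure selection is an additive variance of order $kN/M$. A robot with $M$ slots can therefore match, within a constant factor, the mean squared error of the best $\sqrt M$ closures in hindsight, and this order is optimal. A simple variance gate achieves it.

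The results are worst-case, the constants are not optimized, and we report no experiments. Three questions remain: (i) whether the factor $\Lambda$ is necessary for widely spread closure variances; (ii) what buffer size is needed for constant-factor mean squared error when only $k$ closures may be active, which we place between $k^2$ and $k^5$; and (iii) what the corresponding law is for rigid-body poses with long lever arms.

## Appendix

### A. Properties of a Gate

The first lemma bounds the combined value of rejected closures.

**Lemma 1 (Loss from rejected closures).** *For all closure sets $\mathsf S,\mathsf O$ and poses $u,v$,*
$$
R_{\mathsf S}(u,v)\le R_{\mathsf S\cup\mathsf O}(u,v)+\frac94\sum_{e\in\mathsf O\setminus\mathsf S}\gamma_{\mathsf S}(e).
$$

*Proof:* Orient the edges arbitrarily and write $R=R_{\mathsf S}(u,v)$. Let $\phi$ be the potential of the unit current from $u$ to $v$ in $\mathcal G(\mathsf S)$, and let $\nabla_e\phi$ be its drop across $e$. Let $f$ be the unit current from $u$ to $v$ in $\mathcal G(\mathsf S\cup\mathsf O)$. Then
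$$
R=\sum_{e\in\mathcal G(\mathsf S\cup\mathsf O)}f_e\nabla_e\phi,\qquad
R=\sum_{e\in\mathcal G(\mathsf S)}\frac{(\nabla_e\phi)^2}{r_e}.\tag{3}
$$
The first identity is summation by parts, and the second is the energy identity.

For $e\in\mathcal G(\mathsf S)$, we use $2f_e\nabla_e\phi\le r_ef_e^2+(\nabla_e\phi)^2/r_e$.

For $e\in\mathsf O\setminus\mathsf S$, symmetry of $\mathbf\Sigma(\mathsf S)$ shows that $\nabla_e\phi$ equals the potential difference between $u$ and $v$ when a unit current is sent between the endpoints of $e$ in $\mathcal G(\mathsf S)$. That potential has range $R_{\mathsf S}(e)$, so $|\nabla_e\phi|\le R_{\mathsf S}(e)$.

Double the first identity in (3), insert these bounds, and use $\sum_er_ef_e^2=R_{\mathsf S\cup\mathsf O}(u,v)$. This gives
$$
R\le R_{\mathsf S\cup\mathsf O}(u,v)+\sum_{e\in\mathsf O\setminus\mathsf S}\big(2|f_e|R_{\mathsf S}(e)-r_ef_e^2\big).\tag{4}
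$$
Put $y=r_e/R_{\mathsf S}(e)$. If $y\ge1$, the summand is at most $R_{\mathsf S}(e)^2/r_e\le2\gamma_{\mathsf S}(e)$. If $y<1$, then $|f_e|\le1$ bounds it by
$$
2R_{\mathsf S}(e)-r_e=(2-y)(1+y)\gamma_{\mathsf S}(e)\le\tfrac94\gamma_{\mathsf S}(e).\qquad\blacksquare
$$

The second lemma bounds the size of a gate independently of the number of poses. Its potential is twice the information that hypothetical, evenly spaced position fixes would give about the trajectory.

**Lemma 2 (Size of a gate).** *At any time, a gate with threshold $\delta\ge N/M$ holds at most $88\Lambda N/\delta$ closures.*

*Proof:* Appending odometry does not change resistances between existing poses. We may therefore assume that the current chain was present from the start.

Let class $0$ contain the accepted closures with $r_e\le4\delta$. For $i\ge1$, let class $i$ contain those with $4^i\delta<r_e\le4^{i+1}\delta$. Fix a class $i$ and put $\ell=2^i\delta$. Let $R$ be the resistance between the endpoints of $e$ just before its acceptance. By (1), $R>\delta$ and $R^2>\delta r_e$. Each member of the class therefore satisfies
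$$
R>\ell,\qquad r_e\le4\ell^2/\delta.\tag{5}
$$
Since $R\le N\le M\delta$, at most $\Lambda$ classes are nonempty. It suffices to bound each class by $88N/\delta$.

Set $h=\ell/8$ and $\nu=\lfloor N/h\rfloor$. Mark the points of the chain at resistance $h,2h,\dots,\nu h$ from pose $0$, subdividing odometry edges where needed. Let $\mathbf P$ be the diagonal indicator matrix of the marks. For the reduced Laplacian $\mathbf L$ of the subdivided graph, define
$$
\Psi=\ln\det(\mathbf L+\mathbf P/h)-\ln\det\mathbf L\ \ge0 .
$$
The matrix $\mathbf L+\mathbf P/h$ describes the network in which each mark is also tied to pose $0$ by a resistance $h$.

*Initial value.* With no closures, the marks have covariance $h\mathbf T^{-1}$, where $\mathbf T$ is the reduced Laplacian of a unit path with $\nu$ edges. We have $\det\mathbf T=1$, and the diagonal entries of $\mathbf T$ are at most $2$. Hadamard's inequality gives
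$$
\Psi=\ln\det(\mathbf I+\mathbf T^{-1})=\ln\det(\mathbf I+\mathbf T)\le\nu\ln3\le\frac{8N\ln3}{\ell}.
$$

*Decrease.* Accepting a closure $e$ of any class lowers $\Psi$ by $\ln\frac{r_e+R}{r_e+R'}$, where $R'\le R$ is the resistance between its endpoints in the tied network. So $\Psi$ never increases.

In the tied network, every pose is within resistance $2h$ of pose $0$. Hence $R'\le4h=\ell/2$. By (5), a member of class $i$ lowers $\Psi$ by at least
$$
\ln\frac{r_e+\ell}{r_e+\ell/2}\ \ge\ \frac{\ell}{2(r_e+\ell)}\ \ge\ \frac1{2(1+4\ell/\delta)} .
$$
The class thus has at most $16\ln3\cdot N(1/\ell+4/\delta)\le80\ln 3\cdot N/\delta\le88N/\delta$ members. ∎

### B. Proof of Theorem 1

The while loop enforces the memory bound. We claim that
$$
2^j\le352\,\Lambda N/M
$$
after every arrival. The right side never decreases with time, so it suffices to check the moments at which $j$ increases.

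If $j$ is set to $\lceil\log_2(N/M)\rceil$, then $2^j<2N/M$. If the while loop raises $j$ to $j+1$, then Lemma 2 gives
$$
M<\sum_{i\ge j}88\Lambda N2^{-i}=176\Lambda N2^{-j}.
$$
This proves the claim.

The reported set $\mathsf S=\mathsf S_j$ is the output of a gate with threshold $2^j$ on the entire stream so far. Indeed, any test that the algorithm skipped for this gate would have been a rejection. Each rejected closure had gain at most $2^j$ on arrival. Its gain has not increased since, because (1) is increasing in $R_{\mathsf S}(e)$. Lemma 1 now bounds the loss by $\frac94|\mathsf O|2^j\le792\Lambda|\mathsf O|N/M$. ∎

### C. Proof of Theorem 2

We first bound how well a summary can describe a Gaussian vector.

**Lemma 3 (Gaussian summaries).** *Let $\boldsymbol\xi$ be Gaussian in $\mathbb R^D$ with covariance $\theta\mathbf I$. Let $\sigma=\sigma(\boldsymbol\xi)$ take at most $2^K$ values, and for each value let $\mathbf H_\sigma$ be a matrix with $M$ rows. Every estimator $\hat{\boldsymbol\xi}=F(\sigma,\mathbf H_\sigma\boldsymbol\xi)$ satisfies*
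$$
\mathbb E\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|^2\ge\tfrac{2\ln2}{3}\,\theta\,(D-M-K).
$$

*Proof:* Put $\lambda=3/(2\theta)$. If $\mathbf g$ is a $d$-dimensional Gaussian with covariance $\theta\mathbf I$ and any mean, then $\mathbb E e^{-\lambda\|\mathbf g\|^2}\le(1+2\lambda\theta)^{-d/2}=2^{-d}$.

Fix a possible label value $s$, without conditioning on $\sigma=s$. The projection of $\boldsymbol\xi$ onto $\ker\mathbf H_s$ has dimension at least $D-M$ and is independent of $\mathbf H_s\boldsymbol\xi$. Hence
$$
\mathbb E\exp\big(-\lambda\|\boldsymbol\xi-F(s,\mathbf H_s\boldsymbol\xi)\|^2\big)\le2^{-(D-M)}.
$$
Summing over $s$ gives $\mathbb E e^{-\lambda\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|^2}\le2^{K+M-D}$. Jensen's inequality finishes the proof. ∎

*The streams.* Set
$$
g=\lfloor(k-1)/9\rfloor,\quad m=3g,\quad s=\lceil20M/g\rceil,\quad b=4\ell s,\quad P=2bm,\quad n=3P,
$$
where $\ell$ is any integer large enough that $n\ge k^3$. Then
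$$
g\ge k/18,\qquad 20M\le gs\le21M,\qquad b\le n/k.
$$

The robot traverses a corridor $[0,P]$ three times. Position $\tau$ is visited at the poses
$$
A(\tau)=\tau,\qquad B(\tau)=2P-\tau,\qquad C(\tau)=2P+\tau .
$$
Divide the corridor into *blocks* $[2b(j-1),2bj]$ for $j=1,\dots,m$. Divide the first half of each block into $s$ *cells* of length $4\ell$. In cell $i$ of block $j$, let $\tau^+_{j,i}$ and $\tau^-_{j,i}$ be the positions at offsets $\ell$ and $3\ell$. The stream contains two kinds of closures.

- *Rungs:* $\{A(\tau),B(\tau)\}$ for each of the $2ms\le126M$ positions $\tau^\pm_{j,i}$.
- *Links:* choose $i_j\in\{1,\dots,s\}$ and $\epsilon_j\in\{+1,-1\}$ independently and uniformly. Put $\tau_j=\tau^{\epsilon_j}_{j,i_j}$ for $j\le m$, and $u_j=C(2b(j-1))$ for $j\le m+1$. The links are $\{0,u_1\}$ and, for each $j\le m$, the pairs $\{A(\tau_j),u_j\}$ and $\{B(\tau_j),u_{j+1}\}$.

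Each closure arrives with its later endpoint, so all rungs precede all links.

*Part (i).* Let $\mathsf O$ consist of the links and the rungs at $\tau_1,\dots,\tau_m$. These $3m+1\le k$ closures form the path
$$
0,\ u_1,\ A(\tau_1),\ B(\tau_1),\ u_2,\ \dots,\ u_{m+1}=n .
$$
Every vertex of this path is within resistance $k$ of pose $0$. Each of the $3m$ traversals of a block has $2b$ odometry edges and contains a vertex of the path. Hence
$$
R_{\mathsf O}(0,n)\le k,\qquad J_{\max}(\mathsf O)\le k+2b\le3n/k,\qquad J_1(\mathsf O)\le3n^2/k.\tag{6}
$$

Next, let $\mathbf y$ be any vector with $y_0=0$, and put $\mathcal E=\mathbf y^\top\mathbf L(\mathsf O)\mathbf y$. Let pose $v$ lie in a block traversal whose odometry edges contribute $\mathcal E'$ to $\mathcal E$, and let $w$ be a path vertex in that traversal. By Cauchy–Schwarz,
$$
y_v^2\le2y_w^2+2(y_v-y_w)^2\le2k\mathcal E+4b\mathcal E'.
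$$
Summing over $v$, with $2b$ poses assigned to each traversal, gives $\|\mathbf y\|^2\le(2nk+8b^2)\mathcal E$. Since $n\ge k^3$, we get $J_\infty(\mathsf O)\le10n^2/k^2$. Part (i) follows from $J_p\le J_1^{1/p}J_\infty^{1-1/p}$.

*Hidden modes.* For parts (ii) and (iii), draw the true increments $x_v-x_{v-1}$ independently from $\mathcal N(0,1)$. A lower bound on the error averaged over this prior and over the links holds for some fixed stream and trajectory.

Given the odometry measurements, the increments are independent Gaussians of variance $1/2$. For each *middle* block, meaning $g<j\le2g$, define the following functions of the pose.

- The *ramp* $\psi_j$ depends only on corridor position. It is $0$ up to position $2bj-b$, rises linearly to $1$ at $2bj$, and stays at $1$. Its increments are $\pm1/b$ on $3b$ odometry edges.
- The *wiggle* $\chi_{j,i}$ is supported on the second traversal of cell $(j,i)$. It interpolates linearly the values $0,1,-1,0$ at offsets $0,\ell,3\ell,4\ell$. Its increments are $\pm1/\ell$ on $4\ell$ odometry edges.

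These increment vectors have disjoint supports. Orthogonal decomposition of the centered increments therefore gives
$$
\mathbf x=\mathbf x^\circ+\sum_j\Delta_j\psi_j+\sum_{j,i}\xi_{j,i}\chi_{j,i},\qquad
\Delta_j\sim\mathcal N(0,b/6),\quad\xi_{j,i}\sim\mathcal N(0,\ell/8).
$$
From here on, sums run over middle blocks. The coefficients are mutually independent. They are also independent of the data $\mathcal F$ consisting of $\mathbf x^\circ$, the odometry measurements, the noise terms of all closures, and the policy's seed. We give $\mathcal F$ to the estimator, which can only help it.

Ramps cancel on rungs. So, given $\mathcal F$, the rung measurements are affine functions of $\boldsymbol\xi\in\mathbb R^D$, where $D=gs$. The only links affected by the hidden modes are $\{B(\tau_j),u_{j+1}\}$ for middle $j$. Such a link reveals $\Delta_j-\epsilon_j\xi_{j,i_j}$.

*Removing the dependence on the links.* Let $\zeta_{j,i}$ be independent $\mathcal N(0,b/6)$ variables, independent of $\mathcal F$, $\boldsymbol\xi$ and the link choices. Realize the ramp coefficients as $\Delta_j=-\epsilon_j\zeta_{j,i_j}$. This leaves the joint law unchanged.

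Give the estimator the whole vector $\mathbf Y=\boldsymbol\xi+\boldsymbol\zeta$ as well. The affected link of block $j$ reveals $-\epsilon_jY_{j,i_j}$, which is now redundant. Moreover,
$$
\Delta_j=-\epsilon_jY_{j,i_j}+\epsilon_j\xi_{j,i_j}.
$$

Let $\mathcal H$ consist of $\mathcal F$, $\mathbf Y$ and the policy's memory just before the first link. The final estimate is a function of $\mathcal H$ and the link choices, and those choices are independent of $(\mathcal H,\boldsymbol\xi)$.

Consider any functional $\mathbf a^\top\mathbf x$ with $\mathbf a^\top\psi_j=1$ and $\mathbf a^\top\chi_{j,i}=0$ for all middle $j$ and all $i$. It equals a known quantity plus $\sum_j\epsilon_j\xi_{j,i_j}$. Its best estimate replaces $\boldsymbol\xi$ by $\hat{\boldsymbol\xi}=\mathbb E[\boldsymbol\xi\mid\mathcal H]$. The random signs cancel the cross terms, so
$$
\mathbb E\big(\mathbf a^\top(\hat{\mathbf x}-\mathbf x)\big)^2\ \ge\ \mathbb E\Big(\sum_j\epsilon_j(\xi_{j,i_j}-\hat\xi_{j,i_j})\Big)^2=\frac1s\,\mathbb E\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|^2 .\tag{7}
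$$

*Parts (ii) and (iii).* Given $(\mathcal F,\mathbf Y)$, the vector $\boldsymbol\xi$ is Gaussian with covariance $\theta\mathbf I$, where $1/\theta=8/\ell+6/b\le10/\ell$. The label has at most
$$
2^M(126\,\mathrm e)^M\le2^{10M}
$$
values, because it consists of $M$ bits and at most $M$ of at most $126M$ rungs. Since $D\ge20M$, Lemma 3 with $K=10M$ gives
$$
\mathbb E\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|^2\ge\tfrac{2\ln2}{3}\cdot\tfrac9{20}\,\theta D\ge\frac{\ell D}{50}.
$$
Using $n=72\ell sg$ and $s\le378M/k$, the right side of (7) is at least
$$
\frac{g\ell}{50}=\frac{n}{3600\,s}\ \ge\ c_0\frac{kn}M,\qquad c_0=7\cdot10^{-7}.
$$

Taking $\mathbf a^\top\mathbf x=x_n$ proves (ii).

For (iii), take the average of $x_{C(\tau)}$ over integers $2P/3<\tau\le P$, minus its average over integers $0<\tau\le P/3$. This functional has the two required properties. Its coefficients sum to zero and have squared norm $18/n$. Normalizing it proves (iii). ∎

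### D. Proof of Theorem 3

*Upper bounds.* Scale the odometry variances to $1$, so that $N=n$, and let $|\mathsf O|\le k$. The odometry chain has
$$
\lambda_i(\mathbf L(\varnothing))=4\sin^2\frac{(2i-1)\pi}{4n+2},\qquad
\lambda_i(\widetilde{\mathbf L}(\varnothing))=4\sin^2\frac{(i-1)\pi}{2n+2}.
$$
Adding $\mathsf O$ is an update of rank at most $k$. By interlacing and $n\ge2k$,
$$
\lambda_k(\mathbf L(\mathsf O))\le\lambda_{2k}(\mathbf L(\varnothing))\le\frac{40k^2}{n^2},\qquad
\lambda_2(\widetilde{\mathbf L}(\mathsf O))\le\lambda_{k+2}(\widetilde{\mathbf L}(\varnothing))\le\frac{40k^2}{n^2}.
$$
Together with $J_{\max}\ge J_1/n$, this gives, for arbitrary closure variances,
$$
J_p(\mathsf O)\ge\frac{n^2k^{1/p-2}}{40},\qquad J_{\max}(\mathsf O)\ge\frac n{40k},\qquad J_{\rm ac}(\mathsf O)\ge\frac{n^2}{40k^2}.\tag{8}
$$

Let $\mathsf S$ be the output of Algorithm 1, and put $\mathbf E=\mathbf\Sigma(\mathsf S)-\mathbf\Sigma(\mathsf S\cup\mathsf O)$. Then $\mathbf E\succeq\mathbf0$ and $\mathbf\Sigma(\mathsf S)\preceq\mathbf\Sigma(\mathsf O)+\mathbf E$.

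By Theorem 1 with $u=0$, every diagonal entry of $\mathbf E$ is at most $\eta=800\Lambda kn/M$. Hence $\|\mathbf E\|_p\le\operatorname{tr}\mathbf E\le n\eta$. So $J_{\max}(\mathsf S)$ exceeds $J_{\max}(\mathsf O)$ by at most $\eta$, and the excess in $J_p$ or $J_{\rm ac}$ is at most $n\eta$. Dividing by (8) gives all the upper bounds.

*Lower bounds.* A stream without closures shows that every ratio is at least $1$. By Theorem 2(iii), every selection policy has
$$
\mathbb EJ_p(\mathsf S)\ge\mathbb EJ_{\rm ac}(\mathsf S)\ge c_0kn^2/(18M)
$$
on some stream. Dividing by Theorem 2(i), and using $J_{\rm ac}(\mathsf O)\le J_\infty(\mathsf O)$, gives the bounds for $J_p$ and $J_{\rm ac}$.

For $J_{\max}$, append $2b$ odometry steps without closures to each stream of Appendix C. By (6), we still have $J_{\max}(\mathsf O)\le k+2b$. The policy's variance at the new last pose is $R_{\mathsf S}(0,n)+2b$. The appended steps carry no information about the earlier poses, so Theorem 2(ii) bounds its expectation below by $c_0kn/M+2b$ on some stream. Letting $\ell\to\infty$ and using $n/b\ge k$ gives
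$$
\rho_{J_{\max}}(k,M)\ge1+\frac{c_0k^2}{2M}.\qquad\blacksquare
$$

### E. Proof of Proposition 1

Locate each pose at its accumulated drift. Let $h$ be the smallest power of two with $\lfloor N/h\rfloor+1\le\sqrt{M/k}$. Since $M\ge4k$, minimality gives $h<4N\sqrt{k/M}$.

Partition the drift axis into the intervals $[ih,(i+1)h)$. For each unordered pair of intervals, possibly equal, keep the $k$ closures of smallest variance that join them, or all of them if there are fewer. This uses at most $M$ slots. When $h$ doubles, the intervals merge, and the new lists can be computed from the old ones.

Given $\mathsf O$, map each $e\in\mathsf O$ to a distinct stored closure $e'$ that joins the same intervals and has $r_{e'}\le r_e$. Orient $e'$ like $e$, and let $\mathsf S$ be the image of this map.

Fix $u,v$. Let $\phi$ be the unit-current potential in $\mathcal G(\mathsf S)$, and let $f$ be the unit current in $\mathcal G(\mathsf O)$. Currents are at most $1$, so $\phi$ is $1$-Lipschitz along the drift axis, and $|\nabla_e\phi-\nabla_{e'}\phi|\le2h$.

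In the identity $2R_{\mathsf S}(u,v)=2\sum_{e\in\mathcal G(\mathsf O)}f_e\nabla_e\phi$, replace $\nabla_e\phi$ by $\nabla_{e'}\phi$ for each $e\in\mathsf O$. This costs at most $4kh$. Setting $e'=e$ on odometry edges, apply
$$
2f_e\nabla_{e'}\phi\le r_ef_e^2+(\nabla_{e'}\phi)^2/r_{e'}
$$
to every edge. We obtain $2R_{\mathsf S}(u,v)\le R_{\mathsf O}(u,v)+R_{\mathsf S}(u,v)+4kh$, which proves the claim. ∎
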